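# Integration of Lipschitz Operators in Set-valued Vector Optimization via Abstract Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask which operators are fields of abstract subgradients with respect to the quadratic augmenting function. With one objective, a smooth operator of this kind must have a symmetric Jacobian. We first prove that every Lipschitz operator on a compact subset of $\mathbb R^n$ is such a field for a set-valued map with compact graph and two objectives. We then prove that it is such a field for a single-valued map with three objectives, which can be taken Hölder continuous with any exponent below $1/2$. These results are optimal. In general, two continuous objectives do not suffice when $n\ge4$, three objectives with Hölder exponent above $1/2$ do not suffice when $n\ge6$, and at least $\lfloor n/2\rfloor+1$ Lipschitz objectives are needed. Finally, we give applications to nonsymmetric variational inequalities and to augmented Lagrange multipliers.

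**Keywords** Set-valued vector optimization; abstract subdifferential; integrability; augmented Lagrangian; variational inequality.

**2000 MR Subject Classification** 90C29; 49J52; 49J40

## 1 Introduction

Subgradients of a scalar function cannot be prescribed freely. Rockafellar [17] proved that an operator is contained in the subdifferential of a convex function exactly when it is cyclically monotone. The same criterion governs abstract subdifferentials with a scalar coupling (see Rüschendorf [18]), and De Pascale and Pegon [7] recently obtained its quasi-convex counterpart. This obstruction is the reason why a variational inequality with a nonsymmetric operator has no scalar potential. Krauss [14] and Ghoussoub [9] recovered a variational structure for maximal monotone operators by doubling the variables. Alberti [1] and Balogh [3] constructed functions whose gradients agree with a rotational field on a large part of the domain.

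In vector optimization, Tanino [19] developed subgradients based on weak efficiency, and Huy and Kim [11] developed augmented Lagrangian duality. Chai, Liu and Wang [5] introduced the abstract subdifferential of a set-valued map. They used it to study strong duality and exact penalization, and to define a generalized variational inequality. The scope of this scheme depends on which operators occur as abstract subgradients. The closest results that we know concern smooth objectives. Browning and Chiappori [4] showed that Pareto efficient demand with $m$ utilities has a Slutsky matrix which is symmetric up to rank $m-1$. Chiappori and Ekeland [6] proved a local converse by the convex Darboux theorem (see [8]). In that theory, a general operator on $\mathbb R^n$ needs about $n/2$ objectives.

Here we show that the necessary number of objectives does not grow with the dimension once smoothness is dropped. We use the quadratic augmenting function, and call $G$ a potential of an operator if the operator provides an abstract subgradient at every point of the graph of $G$, with one penalty parameter. Every Lipschitz operator on a compact subset of $\mathbb R^n$ has a set-valued potential with two objectives (Theorem 3.1). Our main result is that it also has a continuous single-valued potential with three objectives (Theorem 4.1). The number three is optimal for $n\ge4$, and the Hölder threshold $1/2$ of the construction is optimal for $n\ge6$ (Theorem 5.1). For a linear operator on a ball whose skew part has rank $2k$, the least numbers of objectives are exactly the following.

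| Class of potentials | Least number of objectives |
|---|---|
| Set-valued with compact graph | $\min\{k,1\}+1$ |
| Single-valued and continuous | $\min\{k,2\}+1$ |
| Single-valued and Lipschitz | $k+1$ |

The augmenting term is essential. Without it, a skew operator of rank $2k$ needs at least $k+1$ objectives, whatever their regularity (Proposition 5.3).

Several of our tools are borrowed. Functions which are flatter than Lipschitz on a connected set go back to Whitney [21], and our chain argument is of the kind used by Tyson and Wu [20]. The sums over scales follow Assouad [2] and Lyons and Victoir [16], and the corrugated curves follow Kuiper [15]. The lower bounds adapt Gromov's use of differential forms in contact geometry [10]. The passage from vanishing winding numbers to a tree appears in Züst [22].

Section 2 contains the definitions and some reductions. Sections 3 and 4 construct the set-valued and the continuous potentials. Section 5 proves the lower bounds, and Section 6 gives the applications.

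## 2 Preliminaries

Throughout, $Q\subset\mathbb R^n$ is nonempty and compact, $|\cdot|$ is the Euclidean norm, and $e=(1,\dots,1)\in\mathbb R^m$. An element of a set $M\subset\mathbb R^m$ is *weakly minimal* if no element of $M$ is strictly smaller in every component. We use the coupling
$$\rho(x,Y,r)=Yx-r|x|^2e,\qquad Y\in\mathbb R^{m\times n},\quad r\ge0 .$$

**Definition 2.1** [5]**.** *Let $G:Q\rightrightarrows\mathbb R^m$ and $\lambda\in G(x)$. The pair $(Y,r)$ belongs to the abstract subdifferential $\partial_\rho G(x,\lambda)$ if $\lambda-\rho(x,Y,r)$ is weakly minimal in $\bigcup_{y\in Q}(G(y)-\rho(y,Y,r))$.*

The definition in [5] uses the weak infimum of this union. For an element of the union, the two conditions are the same.

**Definition 2.2.** *Let $T:Q\to\mathbb R^{m\times n}$ have rows $A_1,\dots,A_m$. A map $G:Q\rightrightarrows\mathbb R^m$ with nonempty values is an $r$-potential of $T$ if*
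$$\max_{1\le i\le m}\{\lambda_i'-\lambda_i-\langle A_i(x),y-x\rangle\}\ge-r|y-x|^2\tag{2.1}$$
*for all $x,y\in Q$, $\lambda\in G(x)$ and $\lambda'\in G(y)$. A potential is an $r$-potential for some $r\ge 0$. If all rows equal one operator $A:Q\to\mathbb R^n$, we call $G$ a potential of $A$ with $m$ objectives.*

Expanding the square shows that (2.1) says precisely
$$(T(x)+2r\,ex^\top,\ r)\in\partial_\rho G(x,\lambda)\qquad\text{for all }x\in Q,\ \lambda\in G(x).$$
For $r=0$, it says that $T(x)$ is a subgradient in the sense of [19].

**Lemma 2.1.** *Let $A:Q\to\mathbb R^n$ be Lipschitz. For $h:Q\to\mathbb R$ and $u:Q\to\mathbb R^{m-1}$, consider the inequality*
$$|h(y)-h(x)-\langle A(x),y-x\rangle|\le K\big(|y-x|^2+|u(y)-u(x)|\big),\qquad x,y\in Q.\tag{2.2}$$

*(i) Let $v_1,\dots,v_m$ be the vertices of a simplex containing the unit ball of $\mathbb R^{m-1}$. If (2.2) holds, then $G_i=h+K\langle v_i,u\rangle$ defines a $K$-potential of $A$.*

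*(ii) If $G$ is a single-valued potential of $A$, then $h=G_m$ and $u=(G_i-G_m)_{i<m}$ satisfy (2.2) for some $K$.*

*Proof.* Part (i) follows from $\max_i\langle v_i,w\rangle\ge|w|$. In (ii), (2.1) gives
$$h(y)-h(x)-\langle A(x),y-x\rangle\ge-r|y-x|^2-|u(y)-u(x)|.$$
For the upper bound, exchange $x$ and $y$ and use the Lipschitz condition. □

**Remark 2.2.** In the constructions, we may assume that $Q$ lies in any prescribed ball about $0$, and that each row is $1$-Lipschitz on $\mathbb R^n$ and vanishes at $0$. Indeed, $L$-Lipschitz rows extend to $\mathbb R^n$ with the same constant by Kirszbraun's theorem [13]. If $L>0$ and $\tilde G$ is an $r$-potential of $(T(Rx)-T(0))/(LR)$ on $Q/R$, then $LR^2\tilde G(x/R)+T(0)x$ is an $Lr$-potential of $T$ on $Q$. The case $L=0$ is trivial.

For a $1$-Lipschitz $A:\mathbb R^n\to\mathbb R^n$, put
$$I(x,y)=\int_0^1\langle A(x+t(y-x)),y-x\rangle\,dt .$$
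Then $I(y,x)=-I(x,y)$, and
$$|I(x,y)-\langle A(x),y-x\rangle|\le|y-x|^2,\tag{2.3}$$
$$|I(x,y)+I(y,z)-I(x,z)|\le|x-y|\,|y-z|.\tag{2.4}$$
Inequality (2.4) is Stokes' formula on the triangle, applied to mollifications of $A$. Its left side is symmetric in the three points, so any two sides of the triangle may be used on the right.

Let $N=n+1$. For $\nu=1,\dots,N$, put
$$\Sigma_\nu=\{x\in\mathbb R^n:\ x_i\in\nu/N+\mathbb Z\text{ for some }i\}.$$
We call the components of $\mathbb R^n\setminus\Sigma_\nu$ the *$\nu$-cubes*. A real number has distance less than $1/(2N)$ from at most one of the sets $\nu/N+\mathbb Z$. Since $N>n$, we get
$$\max_\nu\operatorname{dist}(x,\Sigma_\nu)\ge\frac1{2N}\qquad\text{for all }x\in\mathbb R^n.\tag{2.5}$$

The letters $c$ and $C$ denote positive constants which may change from line to line.

## 3 Set-valued Potentials with Two Objectives

In this section, the rows of $T$ need not be equal.

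**Theorem 3.1.** *Let $m\ge2$, and let $T:Q\to\mathbb R^{m\times n}$ have $L$-Lipschitz rows. Then $T$ has an $r$-potential $G$ with compact graph, where $r=C(n)L$.*

*Moreover, there is a Lebesgue null set $\mathcal N$, depending only on $Q$, such that for $x\in Q\setminus\mathcal N$ the set $G(x)$ is a single point and*
$$|\lambda'-G(x)-T(x)(y-x)|\le C_x|y-x|^{4/3}\qquad\text{for all }y\in Q,\ \lambda'\in G(y).\tag{3.1}$$

*Proof.* Normalize as in Remark 2.2, with $Q$ in the unit ball, and put $\ell_j=N^{-j}$. For $j\ge1$, let $\nu_j(x)$ be the least $\nu$ with $\operatorname{dist}(x/\ell_j,\Sigma_\nu)\ge1/(2N)$. Let $a_j(x)$ be $\ell_j$ times the center of the $\nu_j(x)$-cube containing $x/\ell_j$, and let $a_0(x)=0$. Thus $|a_j(x)-x|\le\sqrt n\,\ell_j$. Writing $I_i$ for the line integral of the row $A_i$, define
$$h_i(x)=\sum_{j\ge0}I_i(a_j(x),a_{j+1}(x)),\qquad u(x)=\sum_{j\ge1}\nu_j(x)\ell_j^2 .$$
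These functions are bounded on $Q$. Applying (2.4) to the triangles $a_j(x),a_{j+1}(x),x$, we obtain
$$\Big|\sum_{j\ge J}I_i(a_j(x),a_{j+1}(x))-I_i(a_J(x),x)\Big|\le C\ell_J^2\qquad(J\ge0).\tag{3.2}$$

Let $x\ne y$, and let $J\ge0$ be the largest integer such that $(\nu_j,a_j)$ takes the same value at $x$ and $y$ for all $1\le j\le J$. Then $|x-y|\le C\ell_J$. By (3.2), (2.4) and (2.3),
$$|h_i(y)-h_i(x)-\langle A_i(x),y-x\rangle|+|u(y)-u(x)|\le C\ell_J^2.\tag{3.3}$$
If $\nu_{J+1}(x)\ne\nu_{J+1}(y)$, then
$$|u(y)-u(x)|\ge\ell_{J+1}^2\Big(1-\frac n{N^2-1}\Big)\ge\frac12\ell_{J+1}^2 .$$
Otherwise $x/\ell_{J+1}$ and $y/\ell_{J+1}$ lie in different cubes of one grid, both at distance at least $1/(2N)$ from its faces. Then $|x-y|\ge\ell_{J+1}/N$. In either case, each pair $(h_i,u)$ satisfies (2.2) for $A_i$, with $K=K(n)$.

Put $F_1=h_1+Ku$ and $F_i=h_i-Ku$ for $i\ge2$. Then $F$ satisfies (2.1) with $r=K$: use $i=1$ if $u(y)\ge u(x)$, and $i=2$ otherwise. Let the graph of $G$ be the closure of the graph of $F$ over $Q$. It is compact, and (2.1) passes to the closure because $T$ is continuous.

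It remains to prove (3.1). The pair $(\nu_j,a_j)$ is constant on each open cube of the grid $\frac{\ell_j}{2N}\mathbb Z^n$. The points of the unit ball within $\ell_j^{3/2}$ of a face of this grid form a set of measure at most $C\ell_j^{1/2}$. By the Borel–Cantelli lemma, for almost every $x$ there is $c_x>0$ such that the distance from $x$ to these faces is at least $c_x\ell_j^{3/2}$ for all $j$. For such $x$ and any $y\ne x$, we have $|y-x|\ge c_x\ell_{J+1}^{3/2}$. Now (3.3) gives
$$|F(y)-F(x)-T(x)(y-x)|\le C_x|y-x|^{4/3}.$$
This also passes to the closure. Taking $y=x$ shows that $G(x)=\{F(x)\}$. □

## 4 Continuous Potentials with Three Objectives

The map $F$ above jumps at every scale. We now show that one more objective removes all the jumps, in every dimension.

**Theorem 4.1.** *Let $A:Q\to\mathbb R^n$ be $L$-Lipschitz and $0<\beta<1/2$. Then $A$ has a single-valued $r$-potential $G:Q\to\mathbb R^3$ which is Hölder continuous with exponent $\beta$, where $r=C(n,\beta)L$.*

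By Lemma 2.1, we need a function $h$ and a planar map $u$ whose increments control the defect $I(x,y)-h(y)+h(x)$. We shall record this defect as a displacement along a planar arc with Hölder exponent $\theta$. The arcs that we can build have $\theta>1/2$, whereas patching them with Lipschitz cutoffs would require $\theta<1/2$. We resolve this by choosing $h$ rough. That choice produces cutoffs which are flat of some order $p>1$, and then every $\theta\in(1/2,p/2)$ is admissible.

We normalize $A$ as in Remark 2.2 and put $\gamma=2\beta$. All constants in the proof of Theorem 4.1 depend only on $n$ and $\beta$.

**Lemma 4.2.** *There are $R\in(0,1)$, $p\in(1,6/5)$, $C_0>0$ and a $\gamma$-Hölder function $g:\mathbb R^n\to\mathbb R$ with the following property. Put*
$$\alpha(x,y)=I(x,y)+g(y)-g(x),\qquad d(x,y)=\max\{|x-y|,\ |\alpha(x,y)|^{2/3}\}.$$
*Then all points $x_0,\dots,x_q$ of norm at most $R$ satisfy*
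$$d(x_0,x_q)^p\le C_0\sum_{i=1}^q d(x_{i-1},x_i)^p.\tag{4.1}$$

*Proof.* The function $\xi(x)=\sum_{i=1}^n3^i\cos x_i$ is not constant on any line, since the last nonconstant term oscillates more than all earlier terms together. By analyticity it is not constant on any segment. By periodicity and compactness, its oscillation on every unit segment is at least some $c_0>0$.

For $b>1$, the function $g_0(x)=\sum_{j\ge0}b^{-j\gamma}\xi(b^jx)$ is $\gamma$-Hölder. On a segment of length $b^{-j}$, its $j$-th term oscillates by at least $c_0b^{-j\gamma}$. The other terms together oscillate by at most
$$b^{-j\gamma}\Big(\frac{\operatorname{Lip}\xi}{b^{1-\gamma}-1}+\frac{2\|\xi\|_\infty}{b^\gamma-1}\Big).$$
Fix $b$ so large that this is at most $c_0b^{-j\gamma}/2$. Then a suitable multiple $g$ of $g_0$ oscillates by at least $12D^\gamma$ on every segment of length $D\le1$.

Let $H$ be the Hölder constant of $g$. Choose $\delta\in(0,1/10]$ with $H(2\delta)^\gamma\le1$, and define $p$ by $2^{p-1}=1+\delta^2$. Put $C_0=\delta^{-p}$. Choose $R$ so small that $d\le10^{-4}$ on the ball of radius $R$.

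We prove (4.1) by induction on $q$. Let $D=d(x_0,x_q)>0$. If some step has $d(x_{i-1},x_i)\ge\delta D$, then (4.1) holds; this covers $q=1$. If some $i$ satisfies $d(x_0,x_i)+d(x_i,x_q)\ge(1+\delta^2)D$, then $0<i<q$ and
$$d(x_0,x_i)^p+d(x_i,x_q)^p\ge2^{1-p}(1+\delta^2)^pD^p\ge D^p ,$$
so the induction hypothesis applies to the two parts. It remains to exclude the possibility that
$$d(x_{i-1},x_i)<\delta D\quad\text{and}\quad d(x_0,x_i)+d(x_i,x_q)<(1+\delta^2)D\qquad\text{for all }i.\tag{4.2}$$

Suppose first that $D=|x_0-x_q|$. The second inequality in (4.2) puts every $x_i$ within $\delta D$ of the segment $[x_0,x_q]$. The projections of the $x_i$ onto this segment run from $x_0$ to $x_q$ in steps smaller than $\delta D$. Thus every point of the segment is within $2\delta D$ of some $x_i$. The segment contains a point $z$ with $|g(z)-g(x_0)|\ge6D^\gamma$, so $|g(x_i)-g(x_0)|\ge5D^\gamma$ for some $i$. Since $|I(x_0,x_i)|\le|x_0-x_i|\le2D$, we get
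$$|\alpha(x_0,x_i)|\ge3D\ge(2D)^{3/2}.$$
Hence $d(x_0,x_i)\ge2D$, contrary to (4.2).

Suppose next that $D^{3/2}=|\alpha(x_0,x_q)|$. Inequality (2.4) holds for $\alpha$ as well. Therefore $|\alpha(x_0,x_i)|$ changes in one step by at most $(\delta D)^{3/2}+4D^2\le D^{3/2}/10$. For some $i$ it lies between $0.4D^{3/2}$ and $0.5D^{3/2}$, and then
$$|\alpha(x_i,x_q)|\ge0.5D^{3/2}-4D^2\ge0.4D^{3/2}.$$
Thus $d(x_0,x_i)+d(x_i,x_q)\ge2(0.4)^{2/3}D>1.08D$, again contrary to (4.2). □

From now on, $Q$ lies in the ball of radius $R$. Consider the compact set
$$\mathbb S=\{z\in\mathbb C^N:\ \max_\nu|z_\nu|=1\},$$
on which $t\in\mathbb R$ acts by $t\cdot z=(\exp(2\pi\mathrm i\nu t)z_\nu)_{\nu=1}^N$. The next lemma represents $\alpha$, at each scale, by a displacement under this action.

**Lemma 4.3.** *For every $B>1$ there are maps $z^j:Q\to\mathbb S$, $j\ge1$, and a constant $C=C(n,\beta,B)$ such that*
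$$\big|z^j(y)-(B^j\alpha(x,y))\cdot z^j(x)\big|\le C\big(B^jd(x,y)^2\big)^{p/2},\qquad x,y\in Q.\tag{4.3}$$

*Proof.* Let $\Delta(x,y)$ be the infimum of $\sum_i d(x_{i-1},x_i)^p$ over all finite chains in $Q$ from $x$ to $y$. It is symmetric and satisfies the triangle inequality. By (4.1), $|x-y|^p/C_0\le\Delta(x,y)\le d(x,y)^p$.

Put $\ell_j=B^{-j/2}$. For $x\in Q$, define $x^j\in\mathbb R^n$ by its coordinates
$$x^j_i=\inf_{w\in Q}\{w_i+C_0\ell_j^{1-p}\Delta(x,w)\}.$$
Since $-t+\ell_j^{1-p}t^p\ge-\ell_j$ for $t\ge0$, we have $x_i-\ell_j\le x^j_i\le x_i$. Writing $d=d(x,y)$, we obtain
$$|x^j-x|\le\sqrt n\,\ell_j,\qquad|x^j-y^j|\le C\ell_j^{1-p}d^p.\tag{4.4}$$

For $a\in\mathbb R^n$, put
$$\phi_{j,a}(x)=g(x)+I(a,x^j)+\sum_{i\ge j}I(x^i,x^{i+1}).$$
Cut the quadrilateral $x^i,y^i,y^{i+1},x^{i+1}$ into two triangles. By (2.4) and (4.4),
$$|I(x^i,y^i)+I(y^i,y^{i+1})-I(x^{i+1},y^{i+1})-I(x^i,x^{i+1})|\le C\ell_i^{2-p}d^p .$$
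Since $p<2$, these bounds can be summed over $i\ge j$. Applying (2.4) also to $a,x^j,y^j$, we get
$$|\phi_{j,a}(y)-\phi_{j,a}(x)-\alpha(x,y)|\le C\ell_j^{2-p}d^p\qquad\text{if }|a-x^j|\le\sqrt n\,\ell_j.\tag{4.5}$$

Now define
$$z^j_\nu(x)=\min\{1,\ 2N\operatorname{dist}(x^j/\ell_j,\Sigma_\nu)\}\,\exp\big(2\pi\mathrm i\nu B^j\phi_{j,a}(x)\big),$$
where $a/\ell_j$ is the center of the $\nu$-cube containing $x^j/\ell_j$. The value is $0$ if $x^j/\ell_j\in\Sigma_\nu$. By (2.5), $z^j(x)\in\mathbb S$.

If $x^j/\ell_j$ and $y^j/\ell_j$ lie in one $\nu$-cube, then (4.4) and (4.5) bound the $\nu$-th coordinate of the difference in (4.3) by $C(d/\ell_j)^p$. Otherwise the segment between them meets $\Sigma_\nu$, so both $|z^j_\nu(x)|$ and $|z^j_\nu(y)|$ are at most $2N|x^j-y^j|/\ell_j\le C(d/\ell_j)^p$. □

We next attach a long corrugated curve to each $z\in\mathbb S$, in a way which commutes with the action.

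**Lemma 4.4.** *Let $0<\varepsilon<1$. For all sufficiently large $V$ there are Lipschitz functions $Z,\Theta:\mathbb S\to\mathbb C$, with $|Z|\le V$ and $|\Theta|=1$, such that for every $z\in\mathbb S$ the functions $\Gamma_z(s)=s+Z(s\cdot z)$ and $\Theta_z(s)=\Theta(s\cdot z)$ are $C^1$ and satisfy*

*(i) $|\Gamma_z'-V\Theta_z|\le1$ and $|\Theta_z'|\le V^{1+\varepsilon}$;*

*(ii) $|\Gamma_z(s)-\Gamma_z(s')|\ge\frac12\min\{V|s-s'|,V^{-\varepsilon}\}$;*

*(iii) $|\Gamma_z(s)-\Gamma_z(s')|\ge\frac14V^{-\varepsilon}|s-s'|$.*

*Proof.* Write $[f]$ for the mean of a $1$-periodic function $f$. For $z\ne0$, the function $P_z(t)=\operatorname{Re}\sum_\nu z_\nu\exp(2\pi\mathrm i\nu t)$ has mean zero and does not vanish identically. Let $P_z^\pm$ be its positive and negative parts. Fix an integer $M>\max\{2,1/\varepsilon\}$ and put
$$f_z=\frac{(P_z^+)^M}{2[(P_z^+)^M]}-\frac{(P_z^-)^M}{2[(P_z^-)^M]} .$$
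Then $f_z(t)$ is $C^1$ in $(z,t)$, $[f_z]=0$ and $[|f_z|]=1$. For $z\in\mathbb S$ the denominators are bounded below. Hence $|f_z|^{1/M}$ is Lipschitz with a constant independent of $z$, and $|f_z'|\le C|f_z|^{1-1/M}$.

Let $F_z$ be the primitive of $f_z$ with mean zero, so that $|F_z|\le1/2$. Put $w_z=|1+\mathrm iVf_z|$ and $\Lambda_z=[w_z]\in[V,V+1]$. Let $\tau_z$ be the primitive of $w_z/\Lambda_z$ for which the periodic function $\tau_z(t)-t$ has mean zero. This periodic function has oscillation at most $1$. Define
$$\Gamma_z(\tau_z(t))=t+\mathrm iVF_z(t),\qquad\Theta_z(\tau_z(t))=\frac{1+\mathrm iVf_z(t)}{w_z(t)} .$$
The normalizations give $F_{a\cdot z}(t)=F_z(t+a)$ and $\tau_{a\cdot z}(t)=\tau_z(t+a)-a$. Thus $\Gamma_{a\cdot z}(s)=\Gamma_z(s+a)-a$ and $\Theta_{a\cdot z}(s)=\Theta_z(s+a)$. So these functions have the stated form, with $Z(z)=\Gamma_z(0)$ and $\Theta(z)=\Theta_z(0)$. By the implicit function theorem, $Z$ and $\Theta$ are $C^1$ for $z\ne0$, hence Lipschitz on $\mathbb S$. Also $|Z|\le1+V/2\le V$.

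We have $\Gamma_z'=\Lambda_z\Theta_z$. Since $V|f_z'|\le CV^{1/M}w_z$, we also have
$$|\Theta_z'\circ\tau_z|=\Lambda_zV|f_z'|/w_z^3\le CV^{1+1/M}.$$
This proves (i) for large $V$.

For (ii), write $s=\tau_z(t)$ and $s'=\tau_z(t')$. If $|t-t'|\ge V^{-\varepsilon}$, take real parts. Suppose that $|t-t'|<V^{-\varepsilon}$. If $f_z$ has no zero between $t$ and $t'$, then both coordinates of the arc are monotone. If it has one, then $V|f_z|\le V(CV^{-\varepsilon})^M\le1$ on that interval. In both cases the chord is at least $1/\sqrt2$ times the arc length $\Lambda_z|s-s'|$. This proves (ii).

For $|s-s'|\le2$, (iii) follows from (ii). For $|s-s'|>2$, it follows from $|t-t'|\ge|s-s'|-1$. □

Superposing these curves gives the arcs that we need. For a sequence $\mathbf z=(z^j)_{j\ge1}$ in $\mathbb S$ and a given $B>1$, write $s*\mathbf z=((B^js)\cdot z^j)_{j\ge1}$.

**Lemma 4.5.** *Let $1/2<\theta<3/5$. There are $B>1$, positive constants $c,s_1$, and a bounded function $U:\mathbb S^{\mathbb N}\to\mathbb C$ such that*

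*(i) $|U(s*\mathbf z)-U(\mathbf z)|\ge c|s|^\theta$ for all $\mathbf z$ and $|s|\le s_1$;*

*(ii) if $\kappa>\theta$, $t\ge0$ and $|z^j-\tilde z^j|\le K(B^jt)^\kappa$ for all $j$, then $|U(\mathbf z)-U(\tilde{\mathbf z})|\le Ct^\theta$, where $C=C(n,\theta,K,\kappa)$.*

*Proof.* Define $\varepsilon\in(0,1/8)$ by $1-\theta=1/(2+4\varepsilon)$. Take $V$ as in Lemma 4.4 with $V^\varepsilon\ge96$. Put $B=V^{2+4\varepsilon}$, so that $V/B=B^{-\theta}$. Define
$$U(\mathbf z)=\sum_{j\ge1}B^{-j}V^{j-1}\,\Theta(z^1)\cdots\Theta(z^{j-1})\,Z(z^j).$$
The $j$-th term has modulus at most $B^{-j\theta}$. Under the assumption of (ii), it changes by at most $CB^{-j\theta}\min\{1,(B^jt)^\kappa\}$. Summing separately over $B^jt\le1$ and $B^jt>1$ proves (ii).

For (i), fix $\mathbf z$ and put
$$D_j(s)=V^j\prod_{i\le j}\Theta_{z^i}(B^is),\qquad Z_j(s)=Z((B^js)\cdot z^j),\qquad U_j(s)=s+\sum_{i\le j}B^{-i}D_{i-1}(s)Z_i(s),$$
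with $D_0=1$. Then $U_j(s)\to s+U(s*\mathbf z)$. By Lemma 4.4(i),
$$|D_{j-1}'|\le2V^{j+\varepsilon}B^{j-1},\qquad B^{-j}V|D_{j-1}'|\le2V^{j-1-3\varepsilon}.\tag{4.6}$$
Moreover,
$$U_j'-D_j=(U_{j-1}'-D_{j-1})+D_{j-1}\,(\Gamma_{z^j}'-V\Theta_{z^j})(B^js)+B^{-j}D_{j-1}'Z_j .$$
The last two terms have total modulus at most $3V^{j-1}$. Since $U_0'=D_0$, we obtain
$$|U_j'-D_j|\le6V^{j-1}.\tag{4.7}$$

Let $s_0=V^{-1-3\varepsilon}$ and $0<|s|\le s_0$. Choose $j\ge1$ with $s_0B^{-j}<|s|\le s_0B^{1-j}$. Then $U_j(s)-U_j(0)=E_0+E_1$, where
$$E_0=B^{-j}D_{j-1}(0)\big(\Gamma_{z^j}(B^js)-\Gamma_{z^j}(0)\big),$$
$$E_1=\int_0^s\big(U_{j-1}'(t)-D_{j-1}(0)\big)\,dt+B^{-j}\big(D_{j-1}(s)-D_{j-1}(0)\big)Z_j(s).$$
Parts (iii) and (ii) of Lemma 4.4 give, respectively,
$$|E_0|\ge\tfrac14V^{j-1-\varepsilon}|s|,\qquad|E_0|\ge\tfrac12B^{-j}V^{j-1-3\varepsilon}=\tfrac12s_0B^{-j\theta}.$$
By (4.6) and (4.7),
$$|E_1|\le|s|V^{j-1}(6V^{-1}+2V^{-2\varepsilon}+2V^{-3\varepsilon})\le40V^{-\varepsilon}|E_0|.$$
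The terms of index greater than $j$ change the increment by at most
$$4(V/B)^{j+1}=4B^{-j}V^{j-1-4\varepsilon}\le8V^{-\varepsilon}|E_0|.$$
As $V^\varepsilon\ge96$, it follows that
$$|s+U(s*\mathbf z)-U(\mathbf z)|\ge\tfrac12|E_0|\ge\tfrac14s_0B^{-\theta}|s|^\theta .$$
Since $\theta<1$, the summand $s$ can be absorbed when $|s|$ is small. □

*Proof of Theorem 4.1.* Fix $\theta\in(1/2,p/2)$. Take $B$ and $U$ from Lemma 4.5, and then $\mathbf z(x)=(z^j(x))_j$ from Lemma 4.3. Define
$$h(x)=-g(x),\qquad u(x)=U(\mathbf z(x))\in\mathbb C=\mathbb R^2 .$$
Let $x,y\in Q$ and $\alpha=\alpha(x,y)$. Note that $|\alpha|\le C|x-y|^\gamma$. By (4.3) and Lemma 4.5(ii), with $\kappa=p/2$ and $t=d(x,y)^2$,
$$|u(y)-U(\alpha*\mathbf z(x))|\le C\big(|x-y|^{2\theta}+|\alpha|^{4\theta/3}\big).\tag{4.8}$$
Lemma 4.5(ii), with $\kappa=1$ and $t=|\alpha|$, also gives $|U(\alpha*\mathbf z(x))-u(x)|\le C|\alpha|^\theta$. Hence $u$ is Hölder continuous with exponent $\gamma\theta>\beta$.

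For $|\alpha|\le s_1$, Lemma 4.5(i) and (4.8) give
$$c|\alpha|^\theta\le|u(y)-u(x)|+C|x-y|^{2\theta}+C|\alpha|^{4\theta/3}.$$
When $|\alpha|$ is below a suitable positive constant, the last term is absorbed by the left side. We obtain
$$|\alpha|\le C\big(|x-y|^2+|u(y)-u(x)|^{1/\theta}\big).\tag{4.9}$$
For the other pairs, $|x-y|$ is bounded below and $|\alpha|$ is bounded above, so (4.9) holds after enlarging $C$.

Since $u$ is bounded and $1/\theta>1$, (4.9) and (2.3) imply (2.2). Lemma 2.1(i), with $m=3$, now gives the required potential. □

## 5 Lower Bounds on the Number of Objectives

We now show that the preceding results are optimal.

**Theorem 5.1.** *Let $A:Q\to\mathbb R^n$ be $C^\infty$ near an interior point $x_0$ of $Q$, and let $DA(x_0)-DA(x_0)^\top$ have rank $2k$. Let $G$ be a potential of $A$ with $m$ objectives.*

*(i) If $k\ge1$, then $m\ge2$.*

*(ii) If $k\ge2$ and $G$ is single-valued and continuous, then $m\ge3$.*

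*(iii) If $k\ge3$ and $G$ is single-valued and Hölder continuous with exponent $\beta\in(1/2,1]$, then $m\ge4$.*

*(iv) If $G$ is single-valued and Lipschitz near $x_0$, then $m\ge k+1$.*

We may assume that $k\ge1$. Put $\sigma=\langle A(x),dx\rangle$ and $\omega=d\sigma$. Restrict everything to a small ball about $x_0$ in a $2k$-dimensional affine subspace on which $\omega(x_0)$ is nondegenerate, replacing $A$ by its orthogonal projection. Thus we may assume that $n=2k$, that $Q$ is a ball about $0$ of radius at most $1$, and that $\omega$ is smooth and nondegenerate near $Q$. Let $\Omega$ be the interior of $Q$. Replace $G$ by any selection, and take $h,u$ from Lemma 2.1(ii).

We use the following fact of linear algebra ([12], Proposition 1.2.30).

**(L)** If $\omega$ is a nondegenerate $2$-form on $\mathbb R^{2k}$, then $\eta\mapsto\omega\wedge\eta$ is injective on forms of degree at most $k-1$.

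This map has a left inverse depending smoothly on $x\in\Omega$. Hence (L) also applies to forms whose coefficients are distributions.

**Lemma 5.2.** *For small $\delta>0$, let $W_\delta$ be the set of $(x,w)\in\mathbb R^n\times\mathbb R^{m-1}$ such that $|x-x'|<\delta$ and $|w-u(x')|<\delta^2$ for some $x'\in Q$. There is a smooth form $\mu=\sum_i\mu_i(x,w)\,dx_i$ on $\mathbb R^n\times\mathbb R^{m-1}$ such that*
$$|\mu|\le C\delta\quad\text{and}\quad|d_x\mu|\le C\quad\text{everywhere},\qquad d_x\mu=\omega\quad\text{on }W_\delta .$$
*Here $d_x$ is the exterior derivative in $x$, and $C$ does not depend on $\delta$.*

*Proof.* Take a smooth partition of unity formed by the integer translates of one compactly supported function. Rescale it by $\delta$ in $x$ and by $\delta^2$ in $w$. Let $\chi_a$ be those members whose supports meet $W_\delta$. For each $a$, choose $x_a\in Q$ such that $|x-x_a|\le C\delta$ and $|w-u(x_a)|\le C\delta^2$ on the support of $\chi_a$. Put
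$$\phi_a(x)=h(x_a)+\langle A(x_a),x-x_a\rangle .$$
Where two supports overlap, (2.2) and the Lipschitz condition give $|\phi_a-\phi_b|\le C\delta^2$ and $|d\phi_a-d\phi_b|\le C\delta$. Therefore
$$\mu=\sum_a\chi_a(\sigma-d\phi_a)-\sum_{a,b}\chi_b(\phi_a-\phi_b)\,d_x\chi_a$$
satisfies both bounds. On the open set $W_\delta$ we have $\sum_a\chi_a=1$, so $\mu=\sigma-d_x\sum_a\chi_a\phi_a$ there. □

*Proof of Theorem 5.1.* Below, $\psi$ denotes a smooth form of the appropriate degree with compact support in $\Omega$, and constants may depend on $\psi$.

(i) If $u$ had a constant value $w$, then $\omega=d\mu(\cdot,w)$ on $\Omega$ with $|\mu|\le C\delta$. Letting $\delta\to0$ would give $\omega=0$. So $u$ is not constant, and in particular $m\ge2$.

(ii) We first prove the following statement, for any $m$.

**(S)** If $k\ge2$, $u$ is continuous, and the level set $S=u^{-1}(w)$ has measure zero, then $\Omega\setminus S$ is connected.

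Let $O$ be a component of $\Omega\setminus S$, and let $\chi$ be the mollification of $1_O$ at radius $\delta/2$. Then $|d\chi|\le C/\delta$. For small $\delta$, on the support of $\psi$, the form $d\chi$ vanishes at distance more than $\delta/2$ from $S$. Thus
$$\Big|\int d\chi\wedge\omega\wedge\psi\Big|=\Big|\int d\chi\wedge\mu(\cdot,w)\wedge d\psi\Big|\le C\operatorname{vol}\{x:\operatorname{dist}(x,S)\le\delta\}.$$
The right side tends to $0$, because $S$ is compact and null. Hence $d1_O\wedge\omega=0$ in $\Omega$, and (L) gives $d1_O=0$. So $O$ has full measure in $\Omega$, which proves (S).

If $m=2$, then $u$ is a nonconstant continuous real function. Each of its intermediate levels disconnects $\Omega$, and all but countably many of them are null. This contradicts (S).

(iii) By (ii), it suffices to exclude $m=3$. Let $v_s$ be the mollification of $u$ at radius $s$. On compact subsets of $\Omega$,
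$$|v_s-u|\le Cs^\beta,\qquad|\nabla v_s|+|\partial_sv_s|\le Cs^{\beta-1}.$$
Fix $\zeta\in C_c^\infty(\mathbb R^2)$, and consider the closed forms $\Xi_s=v_s^*(\zeta\,dw_1\wedge dw_2)$. For fixed small $\delta$ and $0<s\le\delta$, let $J(s)$ be the integral over the graph of $v_s$ of
$$\Upsilon=\mu\wedge\zeta\,dw_1\wedge dw_2\wedge d\psi .$$
Then $|J(\delta)|\le C\delta\cdot\delta^{2\beta-2}$. The form $d\Upsilon=d_x\mu\wedge\zeta\,dw_1\wedge dw_2\wedge d\psi$ has coefficients bounded independently of $\delta$, and it contains exactly two differentials in $w$. Stokes' formula for the homotopy $(t,x)\mapsto(x,v_t(x))$ therefore gives
$$|J(s)-J(\delta)|\le C\int_0^\delta t^{2\beta-2}\,dt\le C\delta^{2\beta-1}.$$

For small $s$, the graph of $v_s$ over the support of $\psi$ lies in $W_\delta$. The terms of $d(\mu(x,v_s(x)))$ which come from derivatives in $w$ vanish after multiplication by $\Xi_s$. Integration by parts then gives $|J(s)|=|\int\omega\wedge\Xi_s\wedge\psi|$. Let $s\to0$ and then $\delta\to0$. Since $\beta>1/2$, we find that $\omega\wedge\Xi_s\to0$ in distributions. By (L), $\Xi_s\to0$ as well.

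Consider a smooth loop in $\Omega\setminus u^{-1}(w)$, and span it by a smooth singular disc $D$ in $\Omega$. Choose $\zeta$ with integral $1$ and support close to $w$. For small $s$ and small $a\in\mathbb R^n$, the number $\int_{D+a}\Xi_s$ is the winding number of $u$ about $w$ along the loop. Its average over $a$ with a smooth density is the pairing of $\Xi_s$ with a fixed test form. So the winding number is zero. Consequently, for every $w$, the map $u-w$ has a continuous real argument on $\Omega\setminus u^{-1}(w)$.

Now tile the plane by closed squares of side $\eta$. For a square $P$ with center $w$, restrict the argument of $u-w$ to $\Omega\cap u^{-1}(\partial P)$, and extend it continuously to $\Omega\cap u^{-1}(P)$ by Tietze's theorem. On the latter set, let $u_\eta$ be the point of $\partial P$ with this argument about $w$. On overlaps all these definitions equal $u$. We obtain a continuous map $u_\eta$ from $\Omega$ to the graph formed by the edges of the tiling, with $|u_\eta-u|\le2\eta$. Since $\Omega$ is simply connected, $u_\eta$ lifts to the universal cover of that graph, which is a tree.

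Take $x,y\in\Omega$ with $u(x)\ne u(y)$, and let $0<t<|u(y)-u(x)|$. For small $\eta$, the arc of the tree joining the lifted images of $x$ and $y$ contains a point whose projection $w_\eta$ satisfies $|w_\eta-u(x)|=t$. Every path in $\Omega$ from $x$ to $y$ meets $u_\eta^{-1}(w_\eta)$. Let $w$ be a cluster point of $w_\eta$ as $\eta\to0$. By compactness of each path, every such path meets $u^{-1}(w)$, and this level contains neither $x$ nor $y$. Different values of $t$ give disjoint levels, so one of them is null. This contradicts (S).

(iv) Suppose that $2\le m\le k$. For $t=\delta^2/2$, put $v=u+t(x_1,\dots,x_{m-1})$ and $\Xi_t=dv_1\wedge\dots\wedge dv_{m-1}$. The form $\Xi_t$ is bounded, and it is closed in distributions, as mollification shows. The graph of $v$ lies in $W_\delta$, so
$$d(\mu(x,v(x)))\wedge\Xi_t=\omega\wedge\Xi_t\qquad\text{almost everywhere}.$$
Integration by parts gives
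$$\Big|\int\omega\wedge\Xi_t\wedge\psi\Big|\le C\sqrt t\,\|\Xi_t\|_\infty .$$
Now $\Xi_t$ is a polynomial in $t$ with coefficients in $L^\infty(\Omega)$, and its leading coefficient is $dx_1\wedge\dots\wedge dx_{m-1}$. Let $t^j\Xi$ be its lowest nonzero term. Dividing by $t^j$ and letting $t\to0$, we get $\omega\wedge\Xi=0$. Since $m-1\le k-1$, this contradicts (L). □

The next result shows the role of the augmenting term.

**Proposition 5.3.** *Let $A$ be a skew-symmetric matrix of rank $2k$, and let $Q$ be a ball about $0$. Every $0$-potential of $A$ has at least $k+1$ objectives.*

*Proof.* As above, assume that $n=2k$, pass to a selection, and form $h$ and $u$. Since $r=0$ and $A$ is skew, the proof of Lemma 2.1(ii) gives
$$|h(y)-h(x)-\langle Ax,y\rangle|\le|u(y)-u(x)|.$$
Let $S\subset Q$ be a set whose image under $u$ has diameter at most $\delta$. Summing around a triangle gives $|\langle A(y-x),z-x\rangle|\le3\delta$ for $x,y,z\in S$. If $X$ has columns $x_i-x_0$ with $x_0,\dots,x_n\in S$, then $|\det(X^\top AX)|\le C\delta^{2k}$. Hence $|\det X|\le C\delta^k$. Cramer's rule, applied to a simplex of nearly maximal volume with vertices in $S$, shows that $S$ has outer measure at most $C\delta^k$.

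Some set $\{|u|\le M\}$ has positive outer measure, and it is covered by $O(\delta^{1-m})$ such sets $S$. Letting $\delta\to0$ gives $m-1\ge k$. □

**Example 1.** Let $A$ be linear, let $A-A^\top$ have rank $2k$, and let $Q$ be a ball. By the normal form of a skew matrix,
$$\langle Ax,dx\rangle=dh+\sum_{i=1}^kp_i\,du_i,$$
where $h$ is quadratic and $p_i,u_i$ are linear. Then (2.2) holds, so $A$ has a smooth potential with $k+1$ objectives. Together with Theorems 3.1, 4.1 and 5.1, this proves the table in Section 1.

For instance, let $A(x',x'')=(x'',-x')$ on $\mathbb R^k\times\mathbb R^k$, with $k\ge2$. This is the operator of the bilinear saddle problem for $\langle x',x''\rangle$. It needs exactly $2$ set-valued, $3$ continuous, or $k+1$ Lipschitz objectives.

**Remark 5.4.** We do not decide whether Theorem 4.1 holds at $\beta=1/2$, or whether two continuous objectives always suffice when $n=3$.

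## 6 Variational Inequality and Multipliers

For $S\subset Q$ and $b\in\mathbb R^n$, consider the problem of finding $x\in S$ such that
$$\text{(VI)}\qquad\langle A(x)-b,y-x\rangle\ge0,\qquad\forall\,y\in S.$$
We call $x\in S$ a *weak minimizer* of a set-valued map on $S$ if one of its values at $x$ is weakly minimal in the image of $S$. In the next theorem, a single map $G$ serves for all $S$ and $b$.

**Theorem 6.1.** *Let $A:Q\to\mathbb R^n$ be Lipschitz. Let $G$ be its $r$-potential from Theorem 3.1 with $m=2$, or from Theorem 4.1.*

*(i) Every solution $x$ of (VI) is a weak minimizer on $S$ of*
$$y\mapsto G(y)+\big(r|y-x|^2-\langle b,y\rangle\big)e .$$

*(ii) Let $\varphi:\mathbb R^n\to\mathbb R$ be differentiable, with $\varphi-r|\cdot|^2$ convex. Every solution of (VI) for the operator $A+\nabla\varphi$ is a weak minimizer on $S$ of $G+(\varphi-\langle b,\cdot\rangle)e$.*

*(iii) For the potential from Theorem 3.1 and convex $S$, the converses of (i) and (ii) hold at every $x\in S\setminus\mathcal N$.*

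*Proof.* Part (i) follows by adding (VI) to (2.1). For (ii), we have
$$\varphi(y)-\varphi(x)\ge\langle\nabla\varphi(x),y-x\rangle+r|y-x|^2 .$$
Hence $G+\varphi e$ is a $0$-potential of $A+\nabla\varphi$, and we argue as in (i).

For (iii), suppose that the variational inequality fails at $x$ for some $y\in S$. By (3.1), for small $t>0$, every value of the relevant map at $x+t(y-x)$ is strictly smaller in both components than its value at $x$. So $x$ is not a weak minimizer. □

Weak minimizers which do not solve (VI) may occur in $\mathcal N$.

Finally, we return to the duality scheme of [5]. For a compact set $X\subset\mathbb R^n\times\mathbb R^m$, consider
$$(\mathrm P_b)\qquad\text{minimize }\lambda\quad\text{subject to }(x,\lambda)\in X,\ \ x=b .$$
When the right-hand side is perturbed, the dual map $\psi_b(Y,r)$ is the weak infimum of
$$\{\lambda-\rho(x-b,Y,r):(x,\lambda)\in X\}.$$
For $m=1$, Theorem 5.1(i) shows that an exact multiplier which depends smoothly on $b$, with a fixed penalty parameter, has a symmetric Jacobian. For $m\ge2$ there is no such restriction.

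**Corollary 6.2.** *Let $m\ge2$, and let $T:Q\to\mathbb R^{m\times n}$ be any Lipschitz map. There are a compact set $X$ and $r\ge0$ such that, for every $b\in Q$, problem $(\mathrm P_b)$ has weakly efficient solutions and all their values belong to $\psi_b(T(b),r)$.*

*Proof.* Let $X$ be the graph of the potential from Theorem 3.1. The feasible values of $(\mathrm P_b)$ form the nonempty compact set $G(b)$, so solutions exist. By (2.1) at the point $b$, every element of $G(b)$ is weakly minimal in the set which defines $\psi_b(T(b),r)$. □
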